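# Combinatorial Online Prediction via Metarounding: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online prediction over a combinatorial class for which a relaxation-based $\alpha$-approximation algorithm is available. Fujita, Hatano and Takimoto showed how to turn such an algorithm into a player with regret of order $\sqrt T$ whose time per trial does not depend on $T$. We give a short, self-contained proof of their theorem. The rounding algorithm solves only linear equations, and its analysis compares two bounds on one determinant. The proof also removes the $\varepsilon$ from the approximation factor when the loss sequence is fixed in advance.

## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n_+$ be a finite class of combinatorial concepts, such as set covers or permutations. At each trial $t=1,\dots,T$, the player chooses $c_t\in\mathcal C$, observes a loss vector $\ell_t\in[0,1]^n$, and pays $c_t\cdot\ell_t$. The player's $\alpha$-regret is
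$$\sum_{t=1}^T c_t\cdot\ell_t-\alpha\,\mathrm{OPT},\qquad\text{where } \mathrm{OPT}=\min_{c\in\mathcal C}\sum_{t=1}^T c\cdot\ell_t .$$

Several methods build such a player from an offline algorithm. Kalai and Vempala [8] obtained regret $O(\sqrt T)$ from an exact algorithm. Kakade, Kalai and Ligett [7] obtained $\alpha$-regret $O(\sqrt T)$ from an $\alpha$-approximation algorithm, with $O(T)$ calls per trial. Garber [5] reduced the number of calls to $O(\sqrt T\log T)$, and Hazan et al. [6] to $O(\log T)$. Fujita, Hatano and Takimoto [4] avoid any dependence on $T$ by assuming that the guarantee holds relative to a relaxation.

**Assumption 1** *There is a convex set $\mathcal P$ with $\mathcal C\subseteq\mathcal P\subseteq\mathbb R^n_+$ over which linear optimization takes time polynomial in $n$. There are also $\alpha>1$ and an oracle $A$ that maps each $\ell\in[0,1]^n$ to a concept $A(\ell)\in\mathcal C$ with $A(\ell)\cdot\ell\le\alpha\min_{x\in\mathcal P}x\cdot\ell$.*

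Their main theorem asserts $\alpha$-regret $O((\alpha+\varepsilon)\sqrt T)$ in time polynomial in $n$ and $1/\varepsilon$. Their rounding has factor $\alpha+\varepsilon$, so the quantity their argument bounds is the $(\alpha+\varepsilon)$-regret; see also [9, Table 1]. We prove both forms. Below, $D\ge1$ is a bound on $\|x\|_1$ over $\mathcal P$. At the end of Section 4 we replace it by a quantity that depends only on $\mathcal C$.

**Theorem 1** *Suppose that Assumption 1 holds.*

1. *There is a strategy whose expected $\alpha$-regret is at most $19\alpha D\sqrt{nT}$ on every fixed loss sequence. Each trial takes at most one linear optimization over $\mathcal P$, $4n^3$ calls to $A$, and $O(n^6)$ further operations.*
2. *For each $\varepsilon>0$, there is a strategy whose expected $(\alpha+\varepsilon)$-regret is at most $3(\alpha+\varepsilon)D\sqrt{nT}$, even if $\ell_t$ depends on $c_1,\dots,c_{t-1}$. Its cost per trial is at most $\lceil\log_2(1+2\alpha/\varepsilon)\rceil$ times the bound in part 1.*

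*Neither strategy needs to know $\alpha$.*

The difficulty lies in *metarounding*: given $x\in\mathcal P$, we must draw a concept whose mean is at most about $\alpha x$ in every coordinate. We know of three earlier constructions for this setting.

- Carr and Vempala [1], who introduced the notion, use linear programming duality and the ellipsoid method.
- Fujita et al. [4] use duality and a sequence of entropy projections. Their analysis needs the generalized Pythagorean theorem, the log-sum and Pinsker inequalities, and a doubling search for the norm of a dual solution. That norm enters the running time.
- Mitsuboshi, Hatano and Takimoto [9] use Fenchel duality, smoothness and a Frank–Wolfe recurrence. Their iteration bound depends on the smallest nonzero coordinate of $x$.

Related tools are the multiplicative weights decomposition for packing problems of Elbassioni et al. [3], and the dual certificates that Dadush et al. [2] extract from cutting plane and rescaling methods.

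Our proof uses no duality, entropy or convex programming subroutine for the rounding, and it quotes no outside theorem. Its rounding bound depends on neither $x$ nor $\mathcal C$.

We borrow three ideas. The plan of predicting in $\mathcal P$ and then rounding, with observed ratios in place of $\alpha$, is from [4]. The prediction in $\mathcal P$ is Follow the Lazy Leader (FLL) [8]. The basis update is the step of Yamnitsky and Levin's method of simplices [10].

We add two observations. First, from a suitable starting basis, the growth of the determinant directly bounds the rounding error, because concepts are nonnegative. Second, this error decays geometrically while the lazy leader stands still, so each change of leader costs only a constant.

## 2 Preliminaries

Inequalities between vectors are coordinatewise. We write $e_1,\dots,e_n$ for the unit vectors, $\mathbf 1$ for their sum, and $L_t=\ell_1+\dots+\ell_t$, with $L_0=0$. By rescaling its input, we may apply $A$ to any nonnegative vector. Ties in optimization over $\mathcal P$ are broken by a fixed rule.

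The horizon $T$ is known. As in [4], an oracle call takes unit time and computation is with real numbers. We count arithmetic operations and random draws, not bit operations.

We use two elementary inequalities. First, if $y_1,\dots,y_m\ge-1$ all have the same sign, then induction gives
$$\prod_i(1+y_i)\ge1+\sum_i y_i. \tag{1}$$
Second, a square matrix $B=(b_{i,h})$ satisfies
$$|\det B|\le\prod_h\sum_i|b_{i,h}|, \tag{2}$$
since the expanded product contains the absolute value of every term of the determinant.

## 3 Main Structure

This section reduces part 1 of Theorem 1 to a rounding algorithm that improves the longer it runs. Call $u\in\mathbb R^n$ *admissible* if all its coordinates are positive and $u\ge x$ for some $x\in\mathcal P$.

**Definition 1** *An anytime metarounding algorithm receives an admissible $u$ and runs in stages. For each $k\ge1$, after stage $k$ it outputs a random $c\in\mathcal C$ with $E[c]\le\alpha(1+2^{2-k})\,u$.*

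The player runs one stage per trial and restarts whenever the leader is recomputed.

---

**Algorithm 1** FLL with Anytime Metarounding

1. Let $\rho=\sqrt{nT}$ and draw $g_1$ uniformly from $[0,\rho)^n$.
2. For $t=1,\dots,T$:
   - (a) Let $x_t=\arg\min_{x\in\mathcal P}x\cdot g_t$ and $u_t=x_t+\frac1{nT}\mathbf 1$.
   - (b) If $t=1$ or $g_t\ne g_{t-1}$, start the metarounding afresh on $u_t$.
   - (c) Run one more stage, predict its output $c_t$, and observe $\ell_t$.
   - (d) Obtain $g_{t+1}$ from $g_t$ by adding $\rho$ to every coordinate $h$ with $g_{t,h}<L_{t,h}$.

---

Let $N$ be the number of $t\le T$ with $g_{t+1}\ne g_t$. The next lemma is essentially due to Kalai and Vempala [8].

**Lemma 1** *For every fixed loss sequence, $E[N]\le\rho$ and $\sum_t E[u_t]\cdot\ell_t\le\mathrm{OPT}+3D\rho$.*

*Proof.* Since $\rho\ge1$, induction gives $g_t-L_{t-1}\in[0,\rho)^n$. This vector is congruent to $g_1-L_{t-1}$ modulo $\rho$, so it is uniform on that cube. Hence
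$$\rho\,E[N]\le E[\mathbf 1\cdot(g_{T+1}-g_1)]=\mathbf 1\cdot L_T\le\rho^2 .$$

Let $f(g)=\min_{x\in\mathcal P}x\cdot g$, and define $x_{T+1}$ as in step (a). Then
$$x_{t+1}\cdot\ell_t=f(g_{t+1})-x_{t+1}\cdot(g_{t+1}-\ell_t)\le f(g_{t+1})-f(g_{t+1}-\ell_t).$$
The vectors $g_{t+1}-\ell_t$ and $g_t$ have the same distribution, so the expectations telescope. Using $f(g_1)\ge0$ and $\mathcal C\subseteq\mathcal P$, we get
$$\sum_tE[x_{t+1}]\cdot\ell_t\le E[f(g_{T+1})]\le\mathrm{OPT}+D\rho .$$
Replacing $x_{t+1}$ by $x_t$ adds at most $D\,E[N]\le D\rho$ to the sum. Replacing $x_t$ by $u_t$ adds at most $1\le D\rho$. $\square$

**Proposition 2** *On every fixed loss sequence, Algorithm 1 has expected $\alpha$-regret at most $19\alpha D\rho$.*

*Proof.* Condition on $g_1$, which determines every $u_t$. The restarts split the trials into at most $N+1$ phases. Since $u_t\cdot\ell_t\le2D$, the $k$-th trial of a phase satisfies
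$$E[c_t\cdot\ell_t\mid g_1]\le\alpha\,u_t\cdot\ell_t+8\alpha D\,2^{-k}.$$
The last term sums to at most $8\alpha D$ over a phase. By Lemma 1, the expected total loss is at most
$$\alpha(\mathrm{OPT}+3D\rho)+8\alpha D(\rho+1)\le\alpha\,\mathrm{OPT}+19\alpha D\rho.\qquad\square$$

## 4 Construction of a Metarounding Algorithm

### 4.1 Our formulation

Fix an admissible $u$. We maintain a basis $b_1,\dots,b_n$ of $\mathbb R^n$, viewed as the rows of a matrix $B$. Row $i$ carries a weight $w_i\ge0$ and a random vector $\hat c_i\ge0$, which is a concept whenever $w_i>0$. The invariant is
$$\sum_i b_i=u,\qquad b_i\ge w_i\bigl(E[\hat c_i]-\alpha u\bigr)\quad(i=1,\dots,n). \tag{3}$$
Our coin tosses will affect only the $\hat c_i$, so $B$ and the weights are not random. (If $A$ is randomized, condition on its answers.)

Let $W=\sum_iw_i$. When $W>0$, the output is $c=\hat c_i$, where $i$ is drawn with probability $w_i/W$. Summing the inequalities in (3) gives $u\ge W(E[c]-\alpha u)$, that is,
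$$E[c]\le(\alpha+1/W)\,u. \tag{4}$$
It remains to make $W$ large. We do so by making $\det B$ large.

### 4.2 Metarounding by Simplices

Let $s=1/(2n^2)$. One *stage* consists of $4n^3$ iterations of the following algorithm.

---

**Algorithm 2** Metarounding by Simplices

Input: an admissible $u$.

1. For each $i$, let $b_i=u_ie_i$, $w_i=0$ and $\hat c_i=0$.
2. Repeat:
   - (a) Solve the equations $b_i\cdot q=1$ $(i=1,\dots,n)$ for $q$.
   - (b) If $q\ge0$, let $z=A(q)$. Otherwise let $z=e_h$ for some $h$ with $q_h<0$.
   - (c) Let $v=z-\frac{z\cdot q}{n}\,u$. If $v=0$, halt and output $z$ at this and all later stages.
   - (d) Write $\theta v=\sum_ia_ib_i$, with $\theta>0$ chosen so that the largest coefficient, say $a_j$, equals $s$.
   - (e) Multiply $b_i$ and $w_i$ by $1-a_i$ for every $i$. Then add $\theta v$ to $b_j$.
   - (f) If $q\ge0$, add $\theta$ to $w_j$, and then replace $\hat c_j$ by $z$ with probability $\theta/w_j$.

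---

In the next two lemmas we consider an iteration that starts from a basis satisfying (3).

**Lemma 2** *If the iteration halts, then $z\in\mathcal C$ and $z\le\alpha u$. Otherwise step (d) is well defined, $\sum_ia_i=0$, and (3) is preserved.*

*Proof.* We have $u\cdot q=\sum_ib_i\cdot q=n$, and so $v\cdot q=0$. There are two cases.

- If $q\ge0$, then $z\cdot q\le\alpha\,u\cdot q=\alpha n$ by Assumption 1 and admissibility. Hence $v\ge z-\alpha u$.
- Otherwise $z\cdot q<0$. Hence $v\ge e_h$.

Thus $v=0$ is possible only in the first case, and then $z\le\alpha u$.

Let $v\ne0$. Its coefficients in the basis sum to $v\cdot q=0$, so one of them is positive and step (d) is well defined. Step (e) subtracts $\sum_ia_ib_i$ from the sum of the rows and adds the equal vector $\theta v$. The sum therefore remains $u$.

Multiplication by $1-a_i>0$ preserves the $i$-th inequality of (3). After that, the left side of the $j$-th inequality gains $\theta v$. Its right side gains $\theta(z-\alpha u)$ in the first case and nothing in the second. In both cases the inequality is preserved. $\square$

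**Lemma 3** *An iteration that does not halt multiplies $\det B$ by at least $1+1/(4n^2)$.*

*Proof.* The new rows are $(1-a_i)b_i$ for $i\ne j$, and $b_j+\sum_{i\ne j}a_ib_i$ in position $j$. So the determinant is multiplied by $\prod_{i\ne j}(1-a_i)$.

Let $p$ be the sum of the positive $a_i$. Then $p^2\le n^2s^2=s/2$, and the negative $a_i$ sum to $-p$. Applying (1) to each of the two groups gives
$$\prod_{i\ne j}(1-a_i)=\frac{\prod_i(1-a_i)}{1-s}\ge\frac{(1-p)(1+p)}{1-s}\ge\frac{1-s/2}{1-s}\ge1+\frac s2.\qquad\square$$

**Theorem 3** *After $k\ge1$ stages, either Algorithm 2 has halted or $W\ge(2^k-1)/(2\alpha)$. Consequently it is an anytime metarounding algorithm.*

*Proof.* Initially (3) holds and $\det B=\prod_hu_h>0$. By Lemmas 2 and 3, the rows remain a basis satisfying (3). By Lemma 3 and (1), the determinant at least doubles every $4n^2$ iterations until the algorithm halts.

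Since $\hat c_i\ge0$, (3) gives $b_{i,h}\ge-\alpha w_iu_h$, and hence $|b_{i,h}|\le b_{i,h}+2\alpha w_iu_h$. Summing over $i$ gives $\sum_i|b_{i,h}|\le(1+2\alpha W)u_h$. So after $4n^3k$ iterations without halting, (2) yields
$$2^{nk}\prod_hu_h\ \le\ \det B\ \le\ (1+2\alpha W)^n\prod_hu_h .$$
This proves the first claim. It gives $1/W\le2\alpha/(2^k-1)\le\alpha2^{2-k}$, so the second claim follows from (4), or from Lemma 2 if the algorithm has halted. $\square$

*Proof of Theorem 1.* An iteration makes at most one call to $A$ and solves two linear systems, which takes $O(n^3)$ operations. Part 1 thus follows from Proposition 2 and Theorem 3.

For part 2, at each trial draw $g_t$ afresh, uniformly from $L_{t-1}+[0,\rho)^n$, and define $u_t$ as in Algorithm 1. Run Algorithm 2 on $u_t$ until it halts or $W\ge1/\varepsilon$, and predict its output. By Theorem 3, this takes at most $\lceil\log_2(1+2\alpha/\varepsilon)\rceil$ stages.

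Let $\bar u_t$ be the mean of $u_t$ given the past. By (4) and Lemma 2, the mean of $c_t$ given the past is at most $(\alpha+\varepsilon)\bar u_t$. Moreover, $\bar u_t$ is the same function of $L_{t-1}$ as $E[u_t]$ is in Lemma 1. Hence $\sum_t\bar u_t\cdot\ell_t\le\mathrm{OPT}+3D\rho$ on every realized loss sequence. Since $\ell_t$ and $c_t$ are independent given the past,
$$E\Bigl[\sum_tc_t\cdot\ell_t\Bigr]\le(\alpha+\varepsilon)\bigl(E[\mathrm{OPT}]+3D\rho\bigr).\qquad\square$$

**How to remove the assumption on $D$.** Let $C\ge1$ bound the coordinates of all concepts. Then Theorem 1 holds with $D=nC$, even if $\mathcal P$ is unbounded.

To see this, form $u_t$ from the coordinatewise minimum $x'_t=\min(x_t,C\mathbf 1)$ instead of $x_t$. The proof of Lemma 1 still applies, because $x'_{t+1}\le x_{t+1}$ and every $x'_t$ and every concept has 1-norm at most $nC$. In step (b) of Algorithm 2, call $A$ on the vector $q'$ obtained from $q$ by zeroing the truncated coordinates. Its answer satisfies
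$$z\cdot q\le\alpha\,x_t\cdot q'+C\,\mathbf 1\cdot(q-q')\le\alpha\,x'_t\cdot q\le\alpha\,u_t\cdot q,$$
and this is the only guarantee on $A$ that Lemma 2 uses.

## 5 Conclusion

We proved the theorem of Fujita, Hatano and Takimoto from one telescoping sum and two bounds on a determinant. The rounding reaches the factor $\alpha+\varepsilon$ in $O(n^3\log(2+\alpha/\varepsilon))$ oracle calls. Spreading its work over the phases of the lazy leader gives the factor $\alpha$ itself on any fixed loss sequence, at a cost per trial that depends only on $n$. We have not tried to optimize the powers of $n$, and we make no claim about speed in practice.
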